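# Poincaré inequalities and the convergence of the Gibbs sampler: the critical smoothness for every blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poincaré inequality is an analytic form of connectedness for a density on $\mathbb R^n$. We determine how regular the density must be for this inequality to imply convergence of the Gibbs sampler from almost every starting point. Boundedness suffices for two scalar blocks, Lipschitz continuity for one scalar and one vector block, and a Lipschitz gradient for every other blocking. All three conditions are sharp. If an arbitrarily mild power singularity is allowed in the first case, or any lower Hölder exponent in the others, the sampler can be reducible even under a logarithmic Sobolev inequality. For bounded bivariate densities satisfying a Poincaré inequality, we also prove an optimal uniform bound of order $1/\log t$ on the $L^1$ error for bounded functions after $t$ iterations.

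Gibbs sampler * irreducibility * blocking * Poincaré inequality * logarithmic Sobolev inequality * subgeometric convergence

## 1. Introduction

Roberts and Smith (1994) showed that the Gibbs sampler for a density $\pi$ on $\mathbb R^n$ converges if $\pi$ is lower semicontinuous at 0, its integrals over the individual blocks are locally bounded, and $D=\{\pi>0\}$ is connected. They pointed out that connectedness serves equally well for every blocking of the variables.

In more recent work on sampling, the absence of barriers is usually expressed by a Poincaré inequality,
$$\operatorname{Var}_\pi(f)\le C_P\int|\nabla f|^2\,\pi\,dx\qquad\text{for all bounded Lipschitz } f:\mathbb R^n\to\mathbb R. \tag{1}$$
Can (1) take the place of connectedness, and is the answer again independent of the blocking?

Existing results fall broadly into two groups. The first concerns the support. Hobert et al. (1997) studied other connectedness conditions, and Berti et al. (2008) characterized two-block convergence by the triviality of an intersection of $\sigma$-fields. For uniform targets, Roberts and Rosenthal (1998) obtained rates from regularity of the boundary, while Bélisle (1998) showed that convergence can otherwise be arbitrarily slow.

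The second group derives rates from convexity or functional inequalities. Ascolani et al. (2024) assume log-concavity. Closest to our question, Goyal et al. (2025) combine (1) with Hölder continuity in total variation of the full conditionals. Andrieu and Power (2026) transfer (1), for continuous positive densities, to chains which dominate a smoothing kernel. In these settings the additional hypotheses already ensure irreducibility, so they do not reveal whether (1) supplies it.

We show that the answer depends on the blocking through one number: the number $\kappa$ of full conditionals which condition on only a single scalar variable.

| Blocking | $\kappa$ | (1) implies convergence if $\pi$ is | Convergence can fail under (1) with |
|---|---|---|---|
| two scalar blocks | 2 | bounded | $\pi(x)\le C\lvert x\rvert^{-\varepsilon}$ |
| one scalar and one vector block | 1 | Lipschitz | $\pi\in C^{1-\varepsilon}$ |
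| any other | 0 | $C^1$ with Lipschitz gradient | $\pi\in C^{2-\varepsilon}$ |

Here $\varepsilon\in(0,1)$ is arbitrary, and convergence is from $\pi$-almost every starting point. The counterexamples satisfy a logarithmic Sobolev inequality and all the hypotheses of Roberts and Smith except connectedness.

The main positive result is the first row, where no continuity of any kind is assumed. In that case we prove that, from an initial density at most $W\pi$, the total variation error after $t\ge2$ iterations is at most
$$\frac{C\,W\,C_P\,\|\pi\|_\infty}{\log t},$$
with $C$ an absolute constant. The underlying $L^1$ estimate is optimal up to constants. For $n\ge3$, no bound tending to zero can depend only on $C_P$ and $\|\pi\|_\infty$, even for smooth positive targets.

Section 2 explains the thresholds informally and Section 3 fixes the framework. The bivariate sampler is treated in Section 4 and general blockings in Section 5. The counterexamples are constructed in Section 6.

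## 2. Informal description of the obstruction

This section is heuristic and is not used in the proofs.

Roberts and Smith close their paper with the uniform distribution on two squares meeting at a corner. Coordinate moves cannot pass between the squares. The inequality (1) fails too, because a point in the plane has zero capacity.

More generally, suppose that two regions touch along a set of codimension $\gamma$, and that the density behaves like the $\alpha$th power of the distance to this set. One expects (1) to be possible when $\alpha+\gamma<2$. Contacts of this kind are familiar in the calculus of variations, from the checkerboard of Zhikov (1986) and its fractal versions in Balci et al. (2020).

For the sampler to be trapped, the two regions must have disjoint projections along each block. A one-dimensional projection then confines the contact to hyperplanes, at the cost of one codimension. A projection of dimension two or more costs arbitrarily little, since disjoint planar regions can have a common boundary of dimension close to two. This suggests the threshold $\alpha=2-\kappa$.

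There are two difficulties. For a merely measurable density the trapping sets need not have any usable boundary. For the counterexamples, several overlapping projections must be kept disjoint simultaneously.

## 3. Mathematical framework

Write $x=(x_1,\dots,x_k)\in\mathbb R^n$, where $k\ge2$ and the block $x_i$ has dimension $n(i)$. Let $x_{-i}$ denote the remaining blocks, and put
$$\kappa=\#\{i:\ n-n(i)=1\}.$$
The systematic Gibbs sampler has transition density
$$K_G(x,y)=\prod_{l=1}^k\pi(y_l\mid y_j,\ j<l;\ x_j,\ j>l),$$
taken to be zero if a normalizing integral is zero or infinite. This density vanishes for $y\notin D$, and has total mass one for $\pi$-almost every $x$. As an operator, $K_G=P_1\cdots P_k$, where $P_i$ is conditional expectation given $x_{-i}$.

We use the same symbol for a density and its distribution, and write $\pi(f)=\int f\pi\,dx$. The least constant in (1) is denoted by $C_P(\pi)$. A logarithmic Sobolev inequality is (1) with the variance replaced by
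$$\operatorname{Ent}_\pi(f^2)=\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2).$$

We say that $K_G$ *converges* if $K_G^t(x,\cdot)\to\pi$ in total variation for $\pi$-almost every $x$. Rates will be measured by
$$d_t(\pi)=\sup_{0\le h\le1}\|K_G^th-\pi(h)\|_{L^1(\pi)}.$$
If the initial density is at most $W\pi$, the probability of any Borel set $S$ at time $t$ differs from $\pi(S)$ by at most $Wd_t(\pi)$.

A Borel set $S$ is *invariant* if, for each $i$, its indicator agrees $\pi$-almost everywhere with a function of $x_{-i}$. The following criterion is known in various forms; see Berti et al. (2008) and Diaconis et al. (2010).

**Lemma 1.** *$K_G$ converges if and only if every invariant set has probability 0 or 1. Convergence then holds from every $x$ for which $K_G(x,\cdot)$ has mass one.*

**Proof.** An invariant set satisfies $K_G1_S=1_S$ almost everywhere, which gives necessity.

Conversely, suppose that all invariant sets are trivial. Taking level sets shows that the ranges of the $P_i$ in $L^2(\pi)$ have only constants in common. By Halperin (1962), the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Thus $(P_k\cdots P_1)^tg\to\pi(g)$ in $L^2(\pi)$. By approximation and contraction, the same holds in $L^1(\pi)$ for $g\in L^1(\pi)$. For $g=K_G(x,\cdot)/\pi$, these iterates are the densities of $K_G^{t+1}(x,\cdot)$ relative to $\pi$. □

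We shall also need to compare means under overlapping distributions.

**Lemma 2.** *If $\mu,\mu'$ are probability densities with $\omega=\int\min(\mu,\mu')\,dx>0$, then for bounded $f$,*
$$|\mu(f)-\mu'(f)|\le\omega^{-1/2}\{\operatorname{Var}_\mu(f)^{1/2}+\operatorname{Var}_{\mu'}(f)^{1/2}\}.$$

**Proof.** Apply the triangle inequality in $L^2(\min(\mu,\mu')\,dx)$ to $(\mu(f)-f)+(f-\mu'(f))$. □

## 4. Convergence of the bivariate Gibbs sampler

In this section $n=2$, points are written $(x,y)$, and $(X,Y)$ has a bounded density $\pi$ satisfying (1). Constants $C,C_1,C_2,c$ are positive and absolute. The quantity
$$\Lambda=\Lambda(\pi)=C_P(\pi)\|\pi\|_\infty$$
is unchanged by translations and dilations, as is $d_t(\pi)$.

Applying (1) to truncations of the coordinates shows that their variances are at most $C_P$. For the upper bounds we may therefore normalize so that
$$C_P=1,\qquad \|\pi\|_\infty=\Lambda,\qquad \mathbb EX^2\le1,\qquad \mathbb EY^2\le1.$$
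The square $[-2,2]^2$ then has probability at least $1/2$, so $\Lambda\ge1/32$.

Fix Borel functions $\sigma,\tau:\mathbb R\to\{-1,1\}$, and let
$$E=\{(x,y):\sigma(x)=\tau(y)\}.$$
We aim to show that $\pi$ cannot be almost entirely concentrated on such a checkerboard unless $\sigma(X)$ is nearly constant. The first step constructs coordinates adapted to $E$.

For $\varepsilon>0$, let $u$ and $v$ be the convolutions of $\sigma$ and $\tau$ with $(2\varepsilon)^{-1}e^{-|\cdot|/\varepsilon}$. Put
$$a=|\sigma-u|=1-\sigma u,\qquad b=|\tau-v|=1-\tau v.$$
Let $A$ and $B$ be primitives of $a$ and $b$, and define
$$F(x,y)=A(x)+\varepsilon^2u'(x)v(y),\qquad G(x,y)=B(y)+\varepsilon^2u(x)v'(y).$$

**Lemma 3.** *The functions $F$ and $G$ are Lipschitz, and:*

(i) *$\varepsilon|u'|\le\min(1,a)$ and $\varepsilon|v'|\le\min(1,b)$, so that $|F-A|\le\varepsilon$ and $|G-B|\le\varepsilon$;*

(ii) *$F$ is nondecreasing in $x$, and $G$ is nondecreasing in $y$;*

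(iii) *$|\nabla F|,|\nabla G|\le5$ almost everywhere;*

(iv) *$|\nabla F|,|\nabla G|\le2a(x)b(y)$ almost everywhere on $E$.*

**Proof.** The derivative of the convolution kernel has modulus $\varepsilon^{-1}$ times the kernel. Convolving with the nonnegative functions $1\pm\sigma$ gives $\varepsilon|u'|\le1\pm u$. The same applies to $v$, and (i) follows.

Next, $\varepsilon^2u''=u-\sigma=-\sigma a$ in the sense of distributions. Hence $u'$ is Lipschitz and, almost everywhere,
$$\partial_xF=a(x)\{1-\sigma(x)v(y)\},\qquad \partial_yF=\varepsilon^2u'(x)v'(y).$$
The first expression lies in $[0,4]$ and equals $a(x)b(y)$ on $E$. The second has modulus at most $\min\{1,a(x)b(y)\}$. The argument for $G$ is symmetric. □

The product in (iv) allows us to build a separating function at every small scale. Suppose that
$$\delta=\min\{\mathbb P(\sigma(X)=1),\ \mathbb P(\sigma(X)=-1)\}>0,$$
and set
$$\theta=\delta/40,\qquad \ell=\theta^{3/2}/(16\Lambda).$$

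**Lemma 4.** *There are six pairs of sets $(U_0,U_1)$, each set having probability at least $\theta/2$, with the following property. For every $0<\lambda\le\ell/8$ there is a Lipschitz function $f:\mathbb R^2\to[0,1]$ which, for one of the pairs, equals 0 on $U_0$ and 1 on $U_1$, and which satisfies*
$$\|\nabla f\|_\infty\le C/\lambda,\qquad \int_E|\nabla f|\,dx\,dy\le C\lambda. \tag{2}$$

**Proof.** If $T\subset\mathbb R$ has Lebesgue measure at most $\ell$, Chebyshev's inequality gives
$$\mathbb P(X\in T)\le\mathbb P(|Y|>2\theta^{-1/2})+4\theta^{-1/2}\Lambda\ell\le\theta/2. \tag{3}$$
The same bound holds for $Y$.

Let $p_1<p_2<p_3<p_4$ be quantiles of $X$ of orders $\theta,\ 10\theta,\ 1-10\theta,\ 1-\theta$. Let $q_1<\dots<q_4$ be the corresponding quantiles of $Y$. The rectangle $R=[p_1,p_4]\times[q_1,q_4]$ has probability at least $1-4\theta$.

*Choice of $\varepsilon$.* Let $m(\varepsilon)$ be the largest of the six integrals
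$$\int_{p_i}^{p_{i+1}}a\,dx,\qquad\int_{q_i}^{q_{i+1}}b\,dy,\qquad i=1,2,3.$$
It is continuous in $\varepsilon$ and tends to zero as $\varepsilon\to0$. We claim that
$$m(\varepsilon)\ge\min(\varepsilon,\ell/2).$$

Each of the sets $\{\sigma=\pm1\}\cap[p_2,p_3]$ contains $X$ with probability at least $\delta-20\theta=20\theta$. By (3), each has Lebesgue measure greater than $\ell$. If $\int_{p_2}^{p_3}a<\ell/2$, each therefore contains a point at which $a<1/2$. Then $u$ takes values above $1/2$ and below $-1/2$ on $[p_2,p_3]$, and Lemma 3(i) gives
$$\int_{p_2}^{p_3}a\ge\varepsilon\int_{p_2}^{p_3}|u'|\ge\varepsilon.$$
This proves the claim. We can consequently choose $\varepsilon\in(0,\lambda]$ with $m(\varepsilon)=\lambda$.

*Localization.* Normalize the primitives by $A(p_1)=B(q_1)=0$. On $R$, both $F$ and $G$ lie in $[-\lambda,4\lambda]$. Put
$$\chi(r)=\min\{1,(5-|r|)_+\},\qquad \zeta=\chi(F/\lambda)\chi(G/\lambda).$$
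Then $\zeta=1$ on $R$, and $\zeta=0$ outside the closed set
$$Q=\{|A(x)|\le6\lambda,\ |B(y)|\le6\lambda\}.$$
Since $A'=a\ge0$ and $B'=b\ge0$,
$$\int_Qa(x)b(y)\,dx\,dy\le144\lambda^2. \tag{4}$$

*Separation.* Suppose that the maximum defining $m(\varepsilon)$ is attained on $[p_i,p_{i+1}]$. The other three cases are the same with $y$ and $G$ in place of $x$ and $F$. Define
$$\Pi_-=\{x\le p_i-\ell\},\qquad\Pi_+=\{x\ge p_{i+1}+\ell\}.$$
By the mean value theorem, $|u'(x')|\le2/\ell$ at some $x'\in[p_{i+1},p_{i+1}+\ell]$. On $\Pi_+$, Lemma 3(ii) now gives
$$F(x,y)\ge F(x',y)\ge A(p_{i+1})-2\varepsilon^2/\ell\ge A(p_i)+3\lambda/4.$$
In the same way $F\le A(p_i)+\lambda/4$ on $\Pi_-$. Thus
$$g=\min\Big\{1,\ \Big(\frac{2(F-A(p_i))}{\lambda}-\frac12\Big)_+\Big\}$$
is 0 on $\Pi_-$ and 1 on $\Pi_+$.

By (3), both half-planes have probability at least $\theta/2$. If $i=1$ or $2$, then $\pi(\Pi_+)\ge9\theta$, and we take
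$$f=g\zeta,\qquad U_0=\Pi_-,\qquad U_1=\Pi_+\cap R.$$
If $i=3$, then $\pi(\Pi_-)\ge9\theta$, and we take
$$f=(1-g)\zeta,\qquad U_0=\Pi_+,\qquad U_1=\Pi_-\cap R.$$
The sets have the required probabilities, and depend only on which of the six intervals was selected.

Finally, $|\nabla f|\le3\lambda^{-1}(|\nabla F|+|\nabla G|)1_Q$ almost everywhere. Lemma 3(iii), Lemma 3(iv) and (4) give (2). □

Adding these functions over many scales has the effect that a logarithmic cutoff has at the common corner of two squares.

**Lemma 5.** $\mathbb P(\sigma(X)\ne\tau(Y))\ge\exp(-C\Lambda/\delta)$.

**Proof.** Write $\eta=\pi(E^c)$. For an integer $N\ge1$, apply Lemma 4 with $\lambda=2^{-j}\ell/8$ to obtain $f_j$, $1\le j\le6N$. Some $N$ of these functions share a pair $(U_0,U_1)$. Their sum $f$ is 0 on $U_0$ and $N$ on $U_1$, so
$$\operatorname{Var}_\pi(f)\ge\theta N^2/4.$$

Use the first bound in (2) at the larger scale and the second at the smaller. This yields
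$$\int_E|\nabla f_i||\nabla f_j|\,dx\,dy\le C2^{-|i-j|},$$
whence $\int_E|\nabla f|^2\pi\le C\Lambda N$. Also $\|\nabla f\|_\infty\le C2^{6N}/\ell$. It follows from (1) that
$$\theta N^2/4\le C_1\Lambda N+C_1\eta\,2^{12N}\ell^{-2}.$$
Choose $N=\lceil8C_1\Lambda/\theta\rceil$. Then
$$\eta\ge\frac{\theta N^2\ell^2}{8C_1}\,2^{-12N}\ge c\,\theta^2\,2^{-12N}.$$
Since $\theta=\delta/40$, $\delta\le1/2$ and $\Lambda\ge1/32$, the last expression is at least $\exp(-C\Lambda/\delta)$. □

We can now identify the worst-case rate.

**Theorem 1.** *There are absolute constants $C,c,\Lambda_0>0$ such that the following hold for all integers $t\ge2$.*

(i) *Every bounded density $\pi$ on $\mathbb R^2$ satisfying* (1) *has*
$$d_t(\pi)\le C\Lambda(\pi)/\log t.$$

(ii) *For every $\Lambda_*\ge\Lambda_0$ there is a uniform density $\pi$ on a bounded connected open subset of $\mathbb R^2$, depending on $t$ and $\Lambda_*$, such that*
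$$\Lambda(\pi)\le\Lambda_*,\qquad d_t(\pi)\ge c\min\{1,\Lambda_*/\log t\}.$$

**Proof.** (i) Given $0\le h\le1$, put $h_0=h$, $h_1=P_2h_0$, $h_2=P_1h_1$, and so on, so that $h_{2t}=K_G^th$. Norms are taken with respect to $\pi$. Pythagoras' theorem gives $\sum_j\|h_j-h_{j+1}\|_2^2\le1$. Hence, for some odd $j<2t$,
$$\|h_j-h_{j+1}\|_1\le t^{-1/2}.$$
Here $h_j$ is a function of $x$ and $h_{j+1}$ is a function of $y$.

We pass to level sets, as in the usual proofs of Cheeger inequalities. For $0\le s\le1$, let
$$\delta_s=\min\{\pi(h_j>s),\pi(h_j\le s)\},\qquad \eta_s=\pi(\{h_j>s\}\,\triangle\,\{h_{j+1}>s\}).$$
Lemma 5 implies that $\delta_s\le r+e^{C\Lambda/r}\eta_s$ for every $r>0$. The integral of $\eta_s$ over $[0,1]$ is $\|h_j-h_{j+1}\|_1$. The integral of $\delta_s$ is the mean absolute deviation of $h_j$ from a median, which is at least $\frac12\|h_j-\pi(h)\|_1$. Since conditional expectations contract $L^1$,
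$$\|h_{2t}-\pi(h)\|_1\le2r+2e^{C\Lambda/r}t^{-1/2}.$$
Take $r=4C\Lambda/\log t$. The last term becomes $2t^{-1/4}\le8/\log t$, and (i) follows because $\Lambda\ge1/32$.

(ii) Let $L=\lceil\log_4(12t)\rceil$ and $0<r\le1$. Let $\pi$ be uniform on the union $D$ of the squares
$$T_-=(-1,0)^2,\qquad T_+=(0,r)^2,\qquad T_0=(-2^{-L}r,2^{-L}r)^2.$$
Its area satisfies $1\le|D|\le3$.

To bound $C_P$, put $Q_j=(2^{-j-2}r,2^{-j}r)^2$ and consider the chain
$$T_+,\ Q_0,\dots,Q_L,\ T_0,\ -Q_L,\dots,-Q_0.$$
Consecutive squares share a fixed fraction of the area of each, and no point lies in more than four of them. On any square, the variance of $f$ under the uniform distribution is at most $C$ times the Lebesgue integral of $|\nabla f|^2$ over that square.

Write $I=\int_D|\nabla f|^2\,dx\,dy$. By Lemma 2 and the Cauchy–Schwarz inequality, the means of $f$ over any two squares of the chain differ by at most $C(LI)^{1/2}$. The mean over $-Q_0$ differs from the mean $\bar f$ over $T_-$ by at most $CI^{1/2}/r$. Therefore
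$$\int_D(f-\bar f)^2\,dx\,dy\le C_2(1+r^2L)I,$$
so that $\Lambda(\pi)\le C_2(1+r^2L)$. With $\Lambda_0=2C_2$ and $r^2=\min\{1,\Lambda_*/(2C_2L)\}$, we have $\Lambda(\pi)\le\Lambda_*$.

Now take $h=1_{\{x>0\}}$ and run the chain in stationarity for $t$ iterations. Counting the individual updates, it visits $2t+1$ states, each with law $\pi$. Almost surely, $h$ changes only if one of these states lies in $\{xy<0\}$. Thus
$$\|K_G^th-h\|_1\le(2t+1)\frac{2\cdot4^{-L}r^2}{|D|}\le\frac{r^2}{2|D|}.$$
Since $r^2/|D|\le\pi(h)\le1/2$, we also have $\|h-\pi(h)\|_1\ge r^2/|D|$. It follows that $d_t(\pi)\ge r^2/6$. □

## 5. Convergence conditions for general blockings

For continuous densities, invariant sets have a simple description. It rests on the use of rectangles, as in Lemma 4 of Roberts and Smith (1994).

**Lemma 6.** *Suppose that $D$ is open and $S$ is invariant. Then $S$ agrees $\pi$-almost everywhere with a union $D_1$ of components of $D$. For every $i$, the images of $D_1$ and $D_0=D\setminus D_1$ under $x\mapsto x_{-i}$ are disjoint.*

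**Proof.** On an open rectangle contained in $D$, the function $1_S$ is almost everywhere independent of each block. By Fubini's theorem it is almost everywhere constant there, and hence on each component of $D$.

Write $1_S=g(x_{-i})$ almost everywhere on $D$. Then $g=1$ almost everywhere on the image of $D_1$, and $g=0$ almost everywhere on the image of $D_0$. Both images are open, so their intersection, being null, is empty. □

**Theorem 2.** *Suppose that $\pi$ satisfies* (1). *Then $K_G$ converges in each of the following cases:*

(i) *$\kappa=2$ and $\pi$ is bounded;*

(ii) *$\kappa=1$ and $\pi$ is locally Lipschitz on $\mathbb R^n$;*

(iii) *$\kappa=0$ and $\pi$ is $C^1$ on $\mathbb R^n$ with locally Lipschitz gradient.*

**Proof.** In case (i), Theorem 1 applied to indicators shows that invariant sets are trivial, and Lemma 1 applies.

The other cases use standard capacity cutoffs. Suppose that Lipschitz functions $0\le g_\varepsilon\le1$ converge pointwise to an indicator $1_T$, and that $\int|\nabla g_\varepsilon|^2\pi\to0$ over every ball. Let $\chi_R(x)=\min\{1,(2-|x|/R)_+\}$. Applying (1) to $g_\varepsilon\chi_R$ and letting $\varepsilon\to0$ gives
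$$\operatorname{Var}_\pi(1_T\chi_R)\le2C_P/R^2.$$
Letting $R\to\infty$ shows that $\pi(T)$ is 0 or 1.

If $K_G$ does not converge, Lemmas 1 and 6 provide nonempty open sets $D_0,D_1$. In each case we construct functions $g_\varepsilon$ as above with $0<\pi(T)<1$, a contradiction.

(ii) Call the scalar block $z$. The images of $D_0$ and $D_1$ on the $z$-axis are disjoint, nonempty and open. Between a point of one and a point of the other lies some $z_0$ belonging to neither. Thus $\pi$ vanishes on $\{z=z_0\}$, and $T=\{z>z_0\}$ has probability strictly between 0 and 1.

Let $g_\varepsilon$ be 0 for $z-z_0\le\varepsilon^2$, be 1 for $z-z_0\ge\varepsilon$, and be affine in $\log(z-z_0)$ in between. On a fixed ball $\pi\le C|z-z_0|$, so the integral of $|\nabla g_\varepsilon|^2\pi$ there is $O(1/\log(1/\varepsilon))$.

(iii) Let $r(x)$ be the distance from $x$ to $D^c$. Since $\pi\ge0$, its gradient vanishes on $D^c$, and so $\pi\le Cr^2$ on a fixed ball. Take $T=D_1$ and $g_\varepsilon=1_{D_1}\min(1,r/\varepsilon)$. The integral of $|\nabla g_\varepsilon|^2\pi$ over the ball is at most $C$ times the volume of its intersection with $\{0<r\le\varepsilon\}$. This volume tends to zero. □

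## 6. Failure of convergence below the critical smoothness

Fix a blocking and an exponent $\alpha$, with $0<\alpha<2-\kappa$ if $\kappa\le1$, and $-1<\alpha<0$ if $\kappa=2$. We construct two interlaced self-similar regions which accumulate on the same set. The idea of a Cantor contact set is taken from Balci et al. (2020). The additional task here is to keep the projections disjoint.

Write $z_1,\dots,z_n$ for the scalar coordinates. Call $z_j$ *pinned* if it constitutes the whole of some $x_{-i}$, so that there are $\kappa$ pinned coordinates. For an integer $m\ge2$, put
$$\rho=\frac1{4m},\qquad N=m^{n-\kappa},\qquad q=N\rho^{n+\alpha}=4^{-(n-\kappa)}\rho^{\kappa+\alpha}.$$
Since $0<\kappa+\alpha<2$, we can fix $m$ so large that
$$\rho^2<q<1. \tag{5}$$
Constants in this section may depend on all these choices.

Let $Z_j=\{0\}$ if $z_j$ is pinned, and otherwise let
$$Z_j=\{(2r-m-1)/(2m):\ r=1,\dots,m\}.$$
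Each $Z_j$ is a symmetric subset of $(-1/2,1/2)$ whose distinct points are at least $4\rho$ apart. The product $Z=Z_1\times\dots\times Z_n$ has $N$ elements. For $c\in Z$, put $\phi_c(z)=c+\rho z$. For a word $w=c^1\cdots c^l$ of length $|w|=l\ge0$, put $\phi_w=\phi_{c^1}\circ\dots\circ\phi_{c^l}$.

Write $\mathbf 1=(1,\dots,1)$. Join each point $c+\rho\mathbf 1$, $c\in Z$, to $\mathbf 1$ by first raising $z_n$ to 1, then $z_{n-1}$, and so on. Let $\mathscr H$ be the finite family of open $\rho/4$-neighbourhoods, in the maximum norm, of the resulting segments. Each member of $\mathscr H$ is a rectangle. Define
$$U^+=\bigcup_{H\in\mathscr H}H,\qquad U^-=-U^+,\qquad D^\pm=\bigcup_w\phi_w(U^\pm).$$
The set $U^+$ is connected, and shares the point $c+\rho\mathbf 1$ with $\phi_c(U^+)$. Hence $D^+$ and $D^-=-D^+$ are connected open sets.

**Lemma 7.** (i) *Each pinned coordinate is positive on $D^+$ and negative on $D^-$.*

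(ii) *For every $i<j$, the projections of $D^+$ and $D^-$ onto the $(z_i,z_j)$-plane are disjoint.*

**Proof.** (i) A pinned coordinate exceeds $3\rho/4$ on $U^+$, and the maps $\phi_c$ preserve its sign.

(ii) Let $J=(-3/4,5/4)$. We have $U^+\subset J^n$ and $\phi_c(J^n)\subset J^n$. Therefore $D^+\subset J^n$ and $D^-\subset(-J)^n$.

Let $V^\pm$ and $\Omega^\pm$ be the projections of $U^\pm$ and $D^\pm$. Then $\Omega^\pm=\bigcup_w\phi_w(V^\pm)$, where the maps are now planar and their letters belong to $Z_i\times Z_j$.

Along each of the paths, $z_i$ keeps its initial value until $z_j$ has reached 1. Consequently every point of $V^+$ satisfies
$$z_j>3/4\qquad\text{or}\qquad z_i\in Z_i+\rho\,(3/4,5/4), \tag{6}$$
and every point of $V^-$ satisfies the reflected alternative.

Suppose that $z\in V^+\cap\Omega^-$. Then $|z_j|<3/4$, so the second alternative in (6) holds. On the other hand,
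$$z_i\in Z_i+\rho\,(-5/4,3/4).$$
This follows from the reflection of (6) if $z\in V^-$, and otherwise from $z\in\phi_c(\Omega^-)$ for some $c$. The two conditions on $z_i$ are incompatible, by the spacing of $Z_i$. Hence $V^+\cap\Omega^-=\emptyset$, and by symmetry $V^-\cap\Omega^+=\emptyset$.

Finally, suppose that $\phi_w(V^+)$ meets $\phi_{w'}(V^-)$, and cancel the longest common prefix of $w$ and $w'$. By the preceding paragraph, neither remaining word is empty. Their first letters are therefore different. This is impossible, because the squares $c+\rho(-5/4,5/4)^2$ are pairwise disjoint. □

We next place a density on $D^+\cup D^-$. For an open rectangle $H$, let $\beta_H$ be the probability density obtained by mapping the density proportional to $\prod_j(1-z_j^2)_+^3$ affinely onto $H$, coordinate by coordinate. It is $C^2$ on $\mathbb R^n$, positive exactly on $H$, and strongly log-concave. By the Bakry–Émery criterion (see Bakry et al., 2014), it satisfies Poincaré and logarithmic Sobolev inequalities with constants at most $C(\operatorname{diam}H)^2$.

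Let $\mu^+$ be the average of the $\beta_H$ over $H\in\mathscr H$, let $\mu^-$ be its reflection, and let $\mu_w^\pm$ be the image of $\mu^\pm$ under $\phi_w$. Define
$$\nu_l=\frac1{2N^l}\sum_{|w|=l}(\mu_w^++\mu_w^-),\qquad \pi=(1-q)\sum_{l\ge0}q^l\nu_l. \tag{7}$$
Then $\{\pi>0\}=D^+\cup D^-$ and $\pi(D^+)=1/2$.

**Lemma 8.** *The density* (7) *satisfies* (1) *and a logarithmic Sobolev inequality.*

**Proof.** Let $f$ be bounded and Lipschitz, and put $I=\pi(|\nabla f|^2)$.

The rectangles in $\mathscr H$ have a connected intersection graph. Lemma 2 and the decomposition of variance for a finite mixture therefore give a Poincaré inequality for $\mu^\pm$. By scaling,
$$\operatorname{Var}_{\mu_w^\pm}(f)\le C\rho^{2|w|}\mu_w^\pm(|\nabla f|^2). \tag{8}$$
The overlap of $\mu_w^\pm$ with $\mu_{wc}^\pm$ equals that of $\mu^\pm$ with $\mu_c^\pm$, and so is bounded away from zero.

Let $w(l)$ consist of the first $l$ terms of an independent uniform sequence in $Z$, and put $\xi_l^\pm=\mu_{w(l)}^\pm(f)$. By (7),
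$$\mathbb E\,\mu_{w(l)}^\pm(|\nabla f|^2)\le Cq^{-l}I.$$
Lemma 2 and (8) now give
$$\mathbb E(\xi_{l+1}^\pm-\xi_l^\pm)^2\le C(\rho^2/q)^lI.$$
By (5), the square roots of these bounds are summable. Hence $\mathbb E(\xi_l^\pm-\xi_0^\pm)^2\le CI$, uniformly in $l$.

Both $\mu_{w(l)}^+$ and $\mu_{w(l)}^-$ are supported in one cube of side $O(\rho^l)$. As $f$ is Lipschitz, $\xi_l^+-\xi_l^-\to0$ uniformly, and it follows that $(\xi_0^+-\xi_0^-)^2\le CI$. Put $g=f-\xi_0^+$. Using (8) once more, we obtain
$$\nu_l(g^2)\le CI\qquad\text{for all }l. \tag{9}$$
Thus $\pi(g^2)\le CI$, which proves (1).

For the entropy, expand (7) as a mixture $\sum_\gamma p_\gamma\beta_\gamma$ of rectangle densities. A term of level $l$ has $\log(1/p_\gamma)\le C(1+l)$. We may assume that $\pi(g^2)>0$, and then
$$\operatorname{Ent}_\pi(g^2)=\sum_\gamma p_\gamma\operatorname{Ent}_{\beta_\gamma}(g^2)+\sum_\gamma p_\gamma\beta_\gamma(g^2)\log\frac{\beta_\gamma(g^2)}{\pi(g^2)}.$$
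The first sum is at most $CI$. Since $\beta_\gamma(g^2)/\pi(g^2)\le1/p_\gamma$, inequality (9) bounds the second by
$$C\sum_l(1+l)q^l\nu_l(g^2)\le CI.$$
Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that
$$\operatorname{Ent}_\pi((g+r)^2)\le\operatorname{Ent}_\pi(g^2)+2\pi(g^2)$$
for every constant $r$. Taking $r=\xi_0^+$ completes the proof. □

In the next statement $C^s$, for noninteger $s>0$, denotes the usual Hölder space on $\mathbb R^n$.

**Theorem 3.** *For every blocking and every $0<\varepsilon<1$, there is a compactly supported density $\pi$ such that:*

(i) *$\pi\in C^{2-\kappa-\varepsilon}$ if $\kappa\le1$, and $\pi(x)\le C|x|^{-\varepsilon}$ if $\kappa=2$;*

(ii) *$\pi$ is lower semicontinuous and each $\int\pi(x)\,dx_i$ is bounded;*

(iii) *$\pi$ satisfies* (1) *and a logarithmic Sobolev inequality;*

(iv) *$D$ has two components, each of probability $1/2$, and no change of a single block leads from one to the other. In particular, $K_G$ does not converge.*

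**Proof.** Put $s=2-\kappa-\varepsilon$ and use (7) with $s<\alpha<2-\kappa$. Part (iii) is Lemma 8. Each $x_{-i}$ either is a pinned coordinate or contains two scalar coordinates, so Lemma 7 gives (iv).

For distinct words of length $l$, the cubes $\phi_w((-5/4,5/4)^n)$ are disjoint. The derivatives of $q^l\nu_l$ of order $j=0,1,2$ are therefore bounded by
$$Cq^lN^{-l}\rho^{-l(n+j)}=C\rho^{l(\alpha-j)}.$$
If $\kappa\le1$, interpolation bounds the $C^s$ norm of this term by $C\rho^{l(\alpha-s)}$, which is summable. If $\kappa=2$, the term is supported in $\{|x|\le2\rho^l\}$, and summation gives $\pi(x)\le C|x|^\alpha$. As the support is bounded, (i) follows in both cases.

Finally, $\pi$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. The bounds on the block integrals follow from (i) and compactness of the support. □

Requiring the target to be smooth and positive does not restore a uniform rate.

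**Corollary 1.** *Fix a blocking of $\mathbb R^n$, $n\ge3$, and $0<\varepsilon<1$. There are strictly positive $C^\infty$ densities $\pi_j$ whose $C^{2-\kappa-\varepsilon}$ norms, Poincaré constants and logarithmic Sobolev constants are uniformly bounded, but for which*
$$\liminf_{j\to\infty}d_t(\pi_j)\ge1/2\qquad\text{for every }t.$$

**Proof.** Convolve the density of Theorem 3 with the centred Gaussian density whose covariance is $j^{-1}$ times the identity. Convolution does not increase the Hölder norm. By tensorization, the constants in both functional inequalities are subadditive under convolution, so they remain bounded. Also $\pi_j\to\pi$ in $L^1$.

Run the sampler for $\pi_j$ in stationarity for $t$ iterations. With probability at least $1-(kt+1)\pi_j(D^c)$, all the states visited, including the intermediate ones, lie in $D$. On that event $h=1_{D^+}$ does not change. Hence $\|K_G^th-h\|_{L^1(\pi_j)}\to0$, whereas $\|h-\pi_j(h)\|_{L^1(\pi_j)}\to1/2$. □

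## 7. Discussion

The three parts of Theorem 2 hold for different reasons. With a locally Lipschitz gradient, the proof shows that (1) forces $D$ to be connected, which returns us to the setting of Roberts and Smith. In the other two cases $D$ can be disconnected, and convergence relies on the presence of a one-dimensional conditioning variable.

The effect of blocking can be seen on a single target. For three scalar blocks, Theorem 3 provides a compactly supported $C^1$ density on $\mathbb R^3$ which satisfies a logarithmic Sobolev inequality and whose Gibbs sampler is reducible. By Theorem 2(ii), merging any two of its coordinates into one block makes the sampler converge.

The failure in Theorem 3 concerns the available moves. It therefore applies equally to random scans and to Metropolis–Hastings updates of the same blocks. When $\kappa=0$, Lemma 7 shows that one target defeats every algorithm which stays in $D$ and holds at least two coordinates fixed at each move.

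It matters that the test functions in (1) are defined on all of $\mathbb R^n$, as is customary in the sampling literature. Admitting functions which are only locally Lipschitz on an open set $D$ would build connectedness into the hypothesis.

Finally, our results for $n\ge3$ at the critical smoothness are qualitative. We have not determined rates corresponding to Theorem 1 in those cases.
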